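# Loss and amplification of accuracy in combinations of inexact projections on convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region algorithms for convex constraints may replace the projection by a feasible step that achieves a fraction $\mu$ of the best linearized decrease in a ball. We ask what becomes of $\mu$ when several such steps are combined. We first show that the restricted path in Sartenaer's Armijo-type algorithm does not preserve $\mu$, contrary to what is stated there. For a backtracking factor $\beta$ it guarantees the fraction $2\sqrt\beta\,\mu/(1+\sqrt\beta)$, and this is sharp in dimension three for every $\ell_p$-norm. We then consider deterministic procedures that must raise $\mu$ to $\mu'$ and that know the feasible set only through such steps and through feasibility searches along segments. For fixed $0<\mu<\mu'<1$, the least worst-case number of calls in $\mathbf R^n$ is $\Theta(1)$ for the $\ell_p$-norms with $1<p<\infty$, $\Theta(\log n)$ for the $\ell_\infty$-norm and $\Theta(n)$ for the $\ell_1$-norm. On an arbitrary family of norms, this number is bounded either for all such pairs $(\mu,\mu')$ or for none. For the finite-dimensional subspaces of a Banach space, it is bounded exactly when that space is superreflexive.

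**Keywords:** Convex constraints, trust region method, inexact projection, Generalized Cauchy Point, oracle complexity, superreflexivity.

## 1 Introduction

The trust region algorithms of Toint [16] obtain their Generalized Cauchy Point by projecting onto the closed convex feasible set $X\subseteq\mathbf R^n$. Conn, Gould, Sartenaer and Toint [2] showed that much less is needed. Given a norm $\|\cdot\|$, a point $x\in X$, a vector $c$ (usually the negative gradient) and a radius $t>0$, let

$$\alpha(x,c,t)=\max\{\langle c,s\rangle : x+s\in X,\ \|s\|\le t\}.$$

Their theory only requires steps $s$ such that

$$x+s\in X,\qquad \|s\|\le t,\qquad \langle c,s\rangle\ge\mu\,\alpha(x,c,t), \tag{1.1}$$

for some constant $\mu\in(0,1]$. We call such a step a *$\mu$-inexact projection*. The constant $\mu$ is denoted $\mu_3$ in [12].

These steps do not form a path as $t$ varies. The Armijo-type algorithm of Sartenaer [12] therefore joins two of them by a *restricted path*, and the proof of its Theorem 5 uses the statement, quoted from [2], that all points of this path satisfy (1.1) with the same $\mu$. This suggests the question of the present paper: *what accuracy can be guaranteed for a step built from several $\mu$-inexact projections?*

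We find that the restricted path loses accuracy, and we determine the worst-case loss. We then ask whether further calls can win accuracy back, or even bring it close to one. The answer depends on the norm, which [2] and [12] leave free. In the Euclidean norm, the number of calls needed is independent of the dimension. In the $\ell_\infty$-norm, no deterministic procedure can guarantee any improvement at all with fewer than a multiple of $\log n$ calls. Our main result, Theorem 10, shows that there is no intermediate case: a family of norms that allows one improvement, however small, at bounded cost allows every improvement to an accuracy below one at bounded cost.

The closest oracle that we know is the local linear optimization oracle of Garber and Hazan [6]. Its answer, suitably shortened, satisfies (1.1) in the Euclidean norm, and it yields linear convergence on smooth strongly convex problems. Woodstock [17] and Hu [7] convert exact and approximate Euclidean projections into accurate linear minimizations. Our upper bound is related to boosting [5], where logarithmic numbers of rounds also occur, and to weak greedy algorithms in uniformly smooth spaces [15]. Martingale inequalities are known to govern online learning in general norms [14], and our lower bounds use resisting oracles in the sense of [9]. We are not aware of earlier work on raising the constant in (1.1).

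Section 2 examines the restricted path and Section 3 defines the procedures under study. Section 4 presents an amplification algorithm. Section 5 gives lower bounds for the $\ell_\infty$- and $\ell_1$-norms, and Section 6 treats general norms. Conclusions are drawn in Section 7.

## 2 The accuracy of the restricted path

In this section we take $x=0$, write $\alpha(t)$ for $\alpha(0,c,t)$ and assume that $\alpha(1)>0$. The function $\alpha$ is nondecreasing and concave with $\alpha(0)=0$, so that

$$\alpha(\tau t)\le\tau\alpha(t)\qquad(\tau\ge1). \tag{2.1}$$

The *accuracy* of a nonzero $s\in X$ is $\langle c,s\rangle/\alpha(\|s\|)$. It is at least $\mu$ if and only if (1.1) holds for some $t$. By (2.1), a step of positive accuracy loses none when it is lengthened within $X$.

For $y\in X$, the *restriction* $R_y[z]$ is the point of $[y,z]\cap X$ nearest to $z$. The restricted path between $s^l$ and $s^u$ is the image under $R_0$ of $[s^l,s^p]\cup[s^p,s^u]$, where $s^p=\max[1,\|s^u\|/\|s^l\|]\,s^l$.

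We also recall how the $\mathrm{GCP}_{\mathcal A}$ Algorithm of [12] operates on a model $m$ with $c=-\nabla m(0)$. It uses constants $0<\mu_1<\mu_2<1$ and $\beta\in(0,1)$, a threshold $\bar t>0$ and an initial radius $\gamma\ge\bar t$, the choice $\gamma=\bar t$ being allowed. It computes $\mu$-inexact projections $s_i$ for the radii $t_i=\beta^i\gamma$ until $s_i$ satisfies the right-hand inequality in

$$m(0)-\mu_2\langle c,s\rangle\le m(s)\le m(0)-\mu_1\langle c,s\rangle. \tag{2.2}$$

If $s_i$ violates the left-hand inequality and $t_i<\bar t$, it returns a point satisfying (2.2) on the restricted path between $s_i$ and $s_{i-1}$. Otherwise it returns $s_i$.

We define

$$\kappa=\frac{2\sqrt\beta}{1+\sqrt\beta}<1.$$

**Theorem 1** *Let $s^l$ and $s^u$ be $\mu$-inexact projections for the radii $\beta t$ and $t$, in any norm. Then every point of their restricted path has accuracy at least $\kappa\mu$.*

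**Proof.** By scaling we may take $t=1$. Each point of $[s^l,s^p]\cup[s^p,s^u]$ has the form $\tau z$ with $\tau\ge1$ and $z\in[s^l,s^u]$. Since $z\in X$, its restriction has the same form. It is thus enough to consider $z=(1-\lambda)s^l+\lambda s^u$. We have $\|z\|\le r$, where $r=(1-\lambda)\beta+\lambda$. Moreover $\alpha(\beta)\ge\beta\alpha(r)/r$ and $\alpha(1)\ge\alpha(r)$. Hence

$$\frac{\langle c,z\rangle}{\mu\,\alpha(r)}\ge(1-\lambda)\frac\beta r+\lambda=\frac{r+\beta/r-2\beta}{1-\beta}\ge\frac{2\sqrt\beta-2\beta}{1-\beta}=\kappa.\qquad\Box$$

The next result shows that the algorithm can actually suffer this loss, even when $\mu=1$.

**Theorem 2** *Fix $\mu\in(0,1]$, the constants $\mu_1,\mu_2,\beta$ and $\gamma=\bar t$, and an $\ell_p$-norm on $\mathbf R^3$, $1\le p\le\infty$. For every $\epsilon>0$ there are a tetrahedron $X$, a convex model with Lipschitz continuous gradient and admissible steps $s_0,s_1$ for which the $\mathrm{GCP}_{\mathcal A}$ Algorithm returns a point of accuracy at most $\kappa\mu+\epsilon$.*

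**Proof.** Let $r=\sqrt\beta$, $\delta\in(0,1]$ and $c=(0,1,0)$. Let $X$ be the convex hull of the origin and

$$P=(\beta,\mu\delta\beta,0),\qquad U=(1,\mu\delta r,0),\qquad Q=r(1,\delta,\delta).$$

Set $\rho=\|(1,\delta,0)\|$ and $\rho'=\|(1,\delta,\delta)\|$. As the example may be rescaled, we assume that $\gamma=\rho$.

On $X$ we have $0\le x_2\le\delta\min[x_1,r]$, whence $\alpha(t)\le\delta\min[t/\rho,r]$. Thus $s_0=U$ and $s_1=P$ are $\mu$-inexact projections for the radii $\rho$ and $\beta\rho$. The plane $x_3=0$ meets $X$ in the triangle with vertices $0,P,U$, so the restricted path is the segment $[P,U]$.

The point $z$ of this segment with $z_1=r$ has $z_2=\kappa\mu\delta r$. Since $Q/\rho'$ is feasible and has norm $r\le\|z\|$, we have $\alpha(\|z\|)\ge\delta r/\rho'$. The accuracy of $z$ is therefore at most $\kappa\mu\rho'$. We fix $\delta$ so small that $\kappa\mu\rho'<\kappa\mu+\epsilon$.

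Now take $m(x)=-x_2+\Gamma\max[0,x_1-r]^2$. For large $\Gamma$, the point $U$ violates the right-hand inequality of (2.2). The point $P$ satisfies it and violates the left-hand one, and $t_1<\bar t$. The algorithm therefore returns a point $s\in[P,U]$ satisfying (2.2), which forces $r<s_1'\le r+\Gamma^{-1/2}$ for its first coordinate $s_1'$. As $\Gamma\to\infty$, such points tend to $z$, and the result follows from the continuity of the accuracy. □

Theorem 5 of [12], and the property of the restricted path quoted in its proof, are thus incorrect as stated there. By Theorem 1, they hold once $\mu_3$ is replaced by $\kappa\mu_3$ in condition (3.3) of that paper. Since this is still a fixed positive constant, the convergence theory continues to apply.

## 3 A class of procedures using inexact projections at several points

We now allow inexact projections to be combined in any way. A *procedure* is a deterministic algorithm that receives $x\in X$, $c$ and $t$. It knows the norm and $\mu$, and it learns about $X$ only through calls of two kinds.

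- A *projection call* $(y,h,r)$, with $y\in X$, returns any $\mu$-inexact projection at $y$ for the vector $h$ and the radius $r$.
- A *restriction call* $(y,z)$, with $y\in X$, returns $R_y[z]$. In particular, it decides whether $z\in X$.

These are the two operations on $X$ used in [12]. In both cases $y$ is the *centre* of the call.

For $0<\mu<\mu'<1$, we let $N(\mu,\mu')$ be the least $k$ such that some procedure returns a $\mu'$-inexact projection for $(x,c,t)$ after at most $k$ calls. The procedure must do so, using feasible centres only, for all data, all closed convex sets $X$ and all admissible answers. Other computations are not counted. We take $x=0$ and $t=1$ without loss of generality, and write $\alpha=\alpha(0,c,1)$. The dual norm is denoted by $\|\cdot\|_*$.

The norm enters our upper bound through the numbers

$$M_k=\sup\ \mathbf E\Big\|\sum_{i=1}^k\xi_iv_i\Big\|,$$

where the $\xi_i$ are independent uniform signs and each $v_i$ is a function of $\xi_1,\dots,\xi_{i-1}$ with values in the unit ball. The sequence $M_k$ is nondecreasing and subadditive, with $M_1=1$. On $\mathbf R^n$,

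$$M_k\le\sqrt k\ \ (\ell_2),\qquad M_k\le\sqrt{2k\ln 2n}\ \ (\ell_\infty),\qquad M_k\le\sqrt{nk}\ \ (\text{any norm}). \tag{3.1}$$

These bounds follow, respectively, from the orthogonality of the increments, from the maximal inequality for $2n$ subgaussian variables, and from the first bound together with John's theorem.

A Banach space is *superreflexive* if and only if it has an equivalent uniformly smooth norm [4], [10]. We use two classical facts.

**(F1)** [10] If $Y$ is superreflexive, then $M_k(Y)\le Ck^{1/q}$ for some $C$ and some $q>1$.

**(F2)** [8], [13], see also [11] If $Y$ is not superreflexive, then for every integer $M\ge1$ its unit ball contains vectors $y_1,\dots,y_M$ such that

$$\Big\|\sum_{i\le j}y_i-\sum_{i>j}y_i\Big\|\ge M-\frac1M\qquad(0\le j\le M).$$

## 4 An amplification algorithm for the class of Section 3

The algorithm increases the ratio of $\langle c,y\rangle$ to a smoothed version of

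$$b(y)=\max[1,\,2\|y\|-1].$$

The smoothing follows the martingale construction of Pisier [10].

**Lemma 3** *Let $k\ge1$, $\delta>0$ and $\eta=\delta/(2M_k)$. There is a convex function $F$ such that $b\le F\le b+\delta$ and*

$$F(y+v)\le F(y)+\langle\phi,v\rangle+\frac{2\delta}k \tag{4.1}$$

*whenever $\phi\in\partial F(y)$ and $\|v\|\le\eta$.*

**Proof.** Define $b_0=b$ and $b_{j+1}(y)=\sup_{\|v\|\le\eta}\frac12[b_j(y+v)+b_j(y-v)]$. These functions are convex and nondecreasing in $j$. Unwinding the recursion gives $b_k(y)=\sup\mathbf E\,b(y+\eta\sum_{i\le k}\xi_iv_i)$. As $b$ is 2-Lipschitz, $b_k\le b+2\eta M_k=b+\delta$.

Let $F=\frac1k\sum_{j=0}^{k-1}b_j$. Then $b\le F\le b+\delta$ and, for $\|v\|\le\eta$,

$$\tfrac12[F(y+v)+F(y-v)]\le F(y)+\frac{b_k(y)-b(y)}k\le F(y)+\frac\delta k.$$

Combining this with $F(y-v)\ge F(y)-\langle\phi,v\rangle$ gives (4.1). □

The ratio is handled by a linearization in the spirit of Dinkelbach [3].

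**AMP Algorithm**

**Step 0: initialization.** Set $\delta=(1-\mu')/14$ and choose $k$ with $M_k\le\mu\delta k$. Take $\eta$ and $F$ from Lemma 3 and set $y=0$. Perform Steps 1 and 2 exactly $\lceil24k\ln(1/\delta)\rceil$ times, then go to Step 3.

**Step 1: compute an inexact projection.** Set $\lambda=\langle c,y\rangle/F(y)$ and choose $\phi\in\partial F(y)$. Let $s$ be the answer to the projection call $(y,c-\lambda\phi,3)$.

**Step 2: update.** Set $z=y+\eta s/3$. If $\|z\|>2$, divide $z$ by its norm. If now $\langle c,z\rangle/F(z)>\lambda$, replace $y$ by $z$.

**Step 3: termination.** Return $y/\max[1,\|y\|]$.

**Theorem 4** *The AMP Algorithm returns a $\mu'$-inexact projection. Hence, with $\delta=(1-\mu')/14$,*

$$N(\mu,\mu')\le\lceil24k\ln(1/\delta)\rceil\qquad\text{whenever } M_k\le\mu\delta k.$$

**Proof.** Since $\eta\le\delta/2$ and $0\in X$, all iterates are feasible. They satisfy $\|y\|\le2$, and $\lambda$ is nonnegative and nondecreasing.

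Let $s^*$ attain $\alpha$ and put $h=c-\lambda\phi$. Using the subgradient inequality, the identity $\langle c,y\rangle=\lambda F(y)$ and the bound $F(s^*)\le1+\delta$, we obtain

$$\langle h,s^*-y\rangle\ge\alpha-\lambda F(s^*)\ge\alpha-(1+\delta)\lambda.$$

As $\|s^*-y\|\le3$, it follows that $\langle h,s\rangle\ge\mu[\alpha-(1+\delta)\lambda]$.

The choice of $k$ gives $\eta\mu\ge1/(2k)$, and so $2\delta/k\le12\delta\cdot\eta\mu/3$. Define $G=\alpha-(1+13\delta)\lambda$. For $z=y+\eta s/3$, inequality (4.1) yields

$$\langle c,z\rangle-\lambda F(z)\ge\frac\eta3\langle h,s\rangle-\frac{2\delta\lambda}k\ge\frac{\eta\mu}3\,G.$$

Suppose that $G\ge0$. Since $F(z)\le2(2+\eta)-1+\delta\le4$, the ratio at $z$ is at least $\lambda+G/(24k)$. The normalization in Step 2 does not reduce this ratio, because $\|z\|>2$ implies

$$\|z\|\,F(z/\|z\|)\le(1+\delta)\|z\|\le2\|z\|-1\le F(z).$$

Thus the next value of $G$ is at most $(1-1/(24k))G$. Once $G$ is negative, it remains so. At termination we therefore have $G\le\delta\alpha$, that is

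$$\lambda\ge\frac{1-\delta}{1+13\delta}\,\alpha\ge(1-14\delta)\alpha=\mu'\alpha.$$

Finally, $F(y)\ge\max[1,\|y\|]$. The returned point is feasible, lies in the unit ball and has value at least $\lambda$. □

In particular, if $\mu<\kappa$, computing each step of the $\mathrm{GCP}_{\mathcal A}$ Algorithm by the AMP Algorithm with $\mu'=\mu/\kappa$ produces a Generalized Cauchy Point with the original accuracy $\mu$.

## 5 Lower bounds for the $\ell_\infty$- and $\ell_1$-norms

To prove a lower bound, we answer the calls of a given procedure and exhibit, at the end, one set $X$ for which all answers were admissible and the procedure fails. The first lemma keeps the answers in a half-space $\langle c-\phi,\cdot\rangle\le0$ that contains no good step, and makes restriction calls useless.

**Lemma 5** *Let $\|c\|_*=1$, $k\le n-2$, $\bar\mu>\mu$ and $0<\bar\mu'<\mu'$. Suppose that a rule replies to any successive vectors $h_1,\dots,h_k$ with vectors $w_1,\dots,w_k$ of the unit ball, each $w_i$ depending only on $h_1,\dots,h_i$. Suppose also that there is always a vector $\phi$ with $\|\phi\|_*\le\bar\mu'$ such that*

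$$\langle h_i,w_i\rangle\ge\bar\mu\|h_i\|_*\quad\text{and}\quad\langle c-\phi,w_i\rangle\le0\qquad(1\le i\le k).$$

*Then $N(\mu,\mu')>k$, even if restriction calls are not counted.*

**Proof.** Let $\|e\|=\langle c,e\rangle=1$, and choose $\omega>0$ with $(\bar\mu-2\omega)/(1+2\omega)\ge\mu$. Every vector in the open set

$$\Big\{\frac{w_i-\omega e+d}{1+2\omega}\ :\ \|d\|<\tfrac12\omega(1-\bar\mu')\Big\}$$

lies in the unit ball and satisfies the two inequalities of the statement, with $\mu$ in place of $\bar\mu$. We answer the $i$-th projection call $(y,h_i,r)$ by $ru_i$, where $u_i$ is chosen in this set as follows.

Let $C_i$ and $L_i$ be the convex cone and the subspace generated by $u_1,\dots,u_i$. After $i$ projection calls, we answer restriction calls as if the feasible set were $C_i$. We *mark* every point outside $L_i$ that the procedure submits as a centre, as the end of a segment or as its output. We choose $u_{i+1}$ outside $L_i$ and outside $L_i+\mathbf Rz$ for every marked $z$. This is possible because these finitely many subspaces are proper, and it keeps the marked points outside $L_{i+1}$.

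We stop when the procedure gives its output or uses a centre outside the current cone, and we complete the list $u_1,\dots,u_k$ with dummy calls if necessary. We then choose $u_{k+1}$ near $e$, avoiding the same kind of subspaces, with $\|u_{k+1}\|\le1$ and $\mu'\langle c,u_{k+1}\rangle>\bar\mu'$. Let $X=C_{k+1}$.

The generators of $X$ are linearly independent, so $X\cap L_i=C_i$, and no marked point lies in their span. All restriction calls were therefore answered correctly, and a centre outside the current cone is infeasible. The projection answers are admissible because $\alpha(y,h,r)\le r\|h\|_*$. Finally, a feasible output $s$ belongs to $C_k$. If $\|s\|\le1$, then $\langle c,s\rangle\le\langle\phi,s\rangle\le\bar\mu'<\mu'\alpha$. □

**Theorem 6** *Let $n\ge2$ and $0<\mu<\mu'<1$. In the $\ell_\infty$-norm,*

$$N(\mu,\mu')>\frac{\ln(n-1)}{\ln B},\qquad\text{where } B=\Big\lfloor\frac2{1-\mu}\Big\rfloor+1.$$

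*In the $\ell_1$-norm,*

$$N(\mu,\mu')\ge\min\Big[n-1,\ \frac{\mu'-\mu}{\mu'(1-\mu)}\,n\Big].$$

**Proof.** Let $e_j$ denote the coordinate vectors. For the $\ell_\infty$-norm, let $k$ be the largest integer with $B^k\le n-1$, so that $k\le n-2$. Take $c=e_n$ and choose $\bar\mu=\bar\mu'\in(\mu,\mu')$ with $\bar\mu\le1-2/B$. Start from $J_0=\{1,\dots,B^k\}$.

Given the $i$-th vector $h$, split $J_{i-1}$ into $B$ equal parts and let $J_i$ be a part on which $\sum|h_j|$ is smallest. Reply with the vector $w$ defined by $w_j=1$ for $j\in J_i$, $w_n=\bar\mu\,\mathrm{sign}(h_n)$, and $w_j=\mathrm{sign}(h_j)$ otherwise. Then

$$\langle h,w\rangle\ge\bar\mu|h_n|+\Big(1-\frac2B\Big)\sum_{j<n}|h_j|\ge\bar\mu\|h\|_1.$$

With $\phi=\bar\mu e_j$ for $j\in J_k$, every reply satisfies $\langle c-\phi,w\rangle=w_n-\bar\mu\le0$. Lemma 5 gives $N(\mu,\mu')\ge k+1$.

For the $\ell_1$-norm, let $k\le n-2$ be any nonnegative integer smaller than $n(\mu'-\mu)/(\mu'(1-\mu))$. We can then choose $\bar\mu\in(\mu,1)$ and $\bar\mu'\in(0,\mu')$ such that

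$$\bar\mu\le\bar\mu'\big(1-(1-\bar\mu)k/n\big). \tag{5.1}$$

Take $c=(1,\dots,1)$ and $\tau=(1+\bar\mu)/2$. Given $h$, let $|h_j|=\|h\|_\infty$. If $h_j<0$, reply with $w=-e_j$. Otherwise reply with $w=\tau e_j-(1-\tau)c/n$ and record $j$. In both cases $\|w\|_1\le1$ and $\langle h,w\rangle\ge\bar\mu\|h\|_\infty$.

Let $\phi_j=\bar\mu'$ for the recorded indices and $\phi_j=-\bar\mu'$ for the others. Replies of the first type satisfy $\langle c-\phi,w\rangle\le0$, since $c-\phi$ has positive entries. For those of the second type,

$$\langle c-\phi,w\rangle\le\tau(1-\bar\mu')-(1-\tau)\big(1+\bar\mu'-2\bar\mu'k/n\big)=\bar\mu-\bar\mu'\big(1-(1-\bar\mu)k/n\big),$$

which is nonpositive by (5.1). Lemma 5 gives $N(\mu,\mu')>k$. □

Note that the bound for the $\ell_\infty$-norm does not depend on $\mu'$. It applies to an arbitrarily small improvement.

**Corollary 7** *Fix $0<\mu<\mu'<1$. As $n\to\infty$, the number $N(\mu,\mu')$ is $\Theta(1)$ for the $\ell_p$-norm with fixed $1<p<\infty$, $\Theta(\log n)$ for the $\ell_\infty$-norm and $\Theta(n)$ for the $\ell_1$-norm. It is $O(n)$ uniformly over all norms.*

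**Proof.** The upper bounds follow from Theorem 4, (3.1) and (F1), since the space $\ell_p$ is superreflexive for $1<p<\infty$. At least one call is always needed, and Theorem 6 gives the other lower bounds. □

## 6 An alternative for general norms

The constructions of Section 5 use particular features of the two norms. We now show that a failure of superreflexivity is by itself enough to prevent every improvement at bounded cost.

For a finitely supported real sequence $a$ and $j\ge0$, define

$$\sigma_j(a)=\sum_{i\le j}a_i-\sum_{i>j}a_i.$$

The following lemma combines (F2) with the spreading and averaging arguments of Brunel and Sucheston [1]. We give the proof because we need the constants to be exactly one.

**Lemma 8** *If the Banach space $Y$ is not superreflexive, there is a norm $\|\cdot\|_\diamond$ on the finitely supported sequences such that*

1. *$|\sigma_j(a)|\le\|a\|_\diamond\le\|a\|_1$ for all $j\ge0$;*
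2. *$\|a\|_\diamond$ does not increase when the entries in an interval of indices are replaced by zeros, except for any one of them, which is replaced by their sum;*
3. *for all $L$ and $\epsilon>0$, there is a linear map $T:\mathbf R^L\to Y$ with $\|a\|_\diamond\le\|Ta\|\le(1+\epsilon)\|a\|_\diamond$.*

**Proof.** Take the vectors of (F2). A norming functional for the $j$-th signed sum is within $1/M$ of $1$ on $y_i$ for $i\le j$, and within $1/M$ of $-1$ on $y_i$ for $i>j$. Hence

$$|\sigma_j(a)|-\frac{\|a\|_1}M\le\Big\|\sum a_iy_i\Big\|\le\|a\|_1,$$

and the same holds for every subsequence of the $y_i$.

Given $L$, Ramsey's theorem provides, for $M$ large enough, a subsequence of length $L$ on which this norm changes by at most $\|a\|_1/L$ when the nonzero entries of $a$ are moved without altering their order. Letting $L\to\infty$ and extracting a diagonal subsequence, we obtain a limit $[\,\cdot\,]$ that satisfies item 1 and is invariant under the insertion of zeros. It is a norm because $2a_j=\sigma_j(a)-\sigma_{j-1}(a)$. It satisfies item 3 because the convergence is uniform on the unit sphere of each fixed $\mathbf R^L$.

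A *refinement* of $a\in\mathbf R^L$ is a concatenation $f=(f^1,\dots,f^L)$ of finite blocks, the entries of $f^i$ summing to $a_i$. Let $a^{(M)}$ be the refinement whose $i$-th block consists of $M$ copies of $a_i/M$. We claim that

$$\lim_{M\to\infty}[a^{(M)}]=\inf\{[f]: f\text{ refines }a\}. \tag{6.1}$$

Clearly $[a^{(M)}]$ is at least the infimum. Conversely, take a refinement $f$ whose blocks, padded with zeros, have a common length $\ell$. Give each block $M+\ell-1$ positions, and shift all blocks within their positions by the same amount $0,1,\dots,M-1$. The $M$ resulting sequences have norm $[f]$. In block $i$, their average differs from $M$ copies of $a_i/M$ followed by zeros in at most $2\ell$ positions, each time by at most $2\|f^i\|_1/M$. Thus $[a^{(M)}]\le[f]+4\ell\|f\|_1/M$, which proves (6.1).

Let $\|a\|_\diamond$ be the value in (6.1). The norms $a\mapsto[a^{(M)}]$ satisfy items 1 and 3, and so does their limit. Item 2 follows from the infimum formula, since a refinement of $a$ becomes a refinement of the merged sequence after zeros are inserted. □

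In the next proof, each answer combines two copies of the best step, placed on opposite sides of a hidden index, with weights of opposite signs.

**Lemma 9** *Let $\|\cdot\|_\diamond$ satisfy items 1 and 2 of Lemma 8, let $0<\mu<\mu'<1$ and let $k\ge0$. There exist $L$ and $\epsilon>0$ such that $N(\mu,\mu')>k$ in every finite-dimensional normed space that contains $\mathbf R^L$ as a subspace on which*

$$\|a\|_\diamond\le\|a\|\le(1+\epsilon)\|a\|_\diamond.$$

**Proof.** Fix $\nu\in(\mu,\mu')$ and $\tau=(1+\nu)/2$. Choose $\epsilon\in(0,\nu/4]$ such that

$$\mu(1+\epsilon)(1+12\epsilon/\nu)\le\nu\qquad\text{and}\qquad\nu(1+\epsilon)<\mu'. \tag{6.2}$$

We write $h(a)$ for $\langle h,a\rangle$, and $e_i$ for the coordinate vectors of $\mathbf R^L$. Let $c$ be any extension of $a\mapsto\sum_ia_i$ to the whole space, and let $\psi_j=c-\nu\sigma_j$ on $\mathbf R^L$. Then $\psi_j(e_i)$ equals $1-\nu$ for $i\le j$ and $1+\nu$ for $i>j$. By item 1, no coordinate of $a$ exceeds $\|a\|_\diamond$ in absolute value.

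We maintain a subspace $V$ and a set of indices $I$, starting from $V=\{0\}$ and $I=\{1,\dots,L\}$, such that

(a) every vector of $V$ has zero entries at all indices from $\min I$ to $\max I$;

(b) $\psi_j$ vanishes on $V$ for every $j\in I$.

Set $U=V+\mathrm{span}\{e_i:i\in I\}$. The space $V$ will only grow and $U$ will only shrink. The feasible set $X$ will be the final $U$.

*Points outside $V$.* Any given $z\notin V$ can be excluded from $U$ by deleting at most one index from $I$. Indeed, if $z\in U$, then $z_i\ne0$ for some $i\in I$, and by (a) it suffices to delete $i$. If the procedure uses a centre or an output outside $V$, we exclude it and stop, and the procedure has failed. For a restriction call $(y,z)$ with $y\in V$, we answer $z$ if $z\in V$. Otherwise we exclude $z$ and answer $y$. These answers are correct for every subspace between $V$ and $U$.

*Projection calls.* Consider a call $(y,h,r)$ with $y\in V$. Let $H=\max_{i\in I}|h(e_i)|$, attained at $i^*$. If $|I|$ is large enough in terms of $\epsilon$ and a prescribed integer $\ell\ge1$, the pigeonhole principle gives a set $J\subset I$ of $\ell+3$ indices, all strictly on the same side of $i^*$, and a number $\zeta$ with

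$$|h(e_i)-\zeta|\le\epsilon H/|J|\qquad(i\in J). \tag{6.3}$$

Let $i^0$ be the element of $J$ nearest to $i^*$. Let $i^-$ and $i^+$ be the smallest and largest elements of $J\setminus\{i^0\}$, and let $I'$ consist of the $\ell$ remaining indices. Define

$$u=\tau e_{i^-}-(1-\tau)e_{i^+},\qquad V^0=V+\mathbf R(e_{i^*}-e_{i^0}),\qquad V'=V^0+\mathbf Ru.$$

For $j\in I'$, the indices $i^*$ and $i^0$ lie on the same side of $j$, and $\psi_j(u)=\tau(1-\nu)-(1-\tau)(1+\nu)=0$. The pair $(V',I')$ therefore satisfies (a) and (b). Its associated space $U'$ is contained in $U$.

Let $A=\max\{h(w):w\in V',\ \|w\|_\diamond\le1\}$. Testing with $e_{i^*}-e_{i^0}$ and with $u$, and using (6.3), we find

$$2A\ge H-|\zeta|-\epsilon H\qquad\text{and}\qquad A\ge\nu|\zeta|-\epsilon H.$$

Eliminating $|\zeta|$ and using $\epsilon\le\nu/4$ gives

$$H\le6A/\nu. \tag{6.4}$$

Now let $z\in U'$ with $\|z\|_\diamond\le1$. We can write $z=v+\sum_{i\in J\setminus\{i^0\}}z_ie_i$ with $v\in V^0$. The vector $v$ has zero entries from $i^-$ to $i^+$, so each $z_i$ is a coordinate of $z$ and $|z_i|\le1$. Let $S=\sum z_i$. By item 2, both $v+Se_{i^-}$ and $v+Se_{i^+}$ lie in the unit ball of $\|\cdot\|_\diamond$, and in particular $|S|\le1$. Hence

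$$w=\tau(v+Se_{i^-})-(1-\tau)(v+Se_{i^+})=\nu v+Su$$

belongs to $V'$ and satisfies $\|w\|_\diamond\le1$. From (6.3),

$$h(z)\le h(v)+S\zeta+\epsilon H\qquad\text{and}\qquad h(w)\ge\nu\,[h(v)+S\zeta]-\epsilon H.$$

Together with (6.4), these inequalities give

$$\nu\,h(z)\le h(w)+2\epsilon H\le(1+12\epsilon/\nu)A.$$

We answer the call by $rw^*/(1+\epsilon)$, where $w^*$ attains $A$. By (6.2), this is a $\mu$-inexact projection for every subspace between $V'$ and $U'$. We then replace $(V,I)$ by $(V',I')$.

*The output.* The size of $I$ required before a call depends only on $\epsilon$ and on the size required after it. Working backwards, we can choose $L$ so that at least two indices remain after $k$ calls. One index is then left even if the output has to be excluded.

If the output $s$ lies in $V$ and $\|s\|\le1$, take $j\in I$. Property (b) gives $c(s)=\nu\sigma_j(s)\le\nu$. On the other hand, $e_j\in X$, so that $\alpha\ge1/(1+\epsilon)$. By (6.2), $c(s)<\mu'\alpha$, and the procedure fails. □

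We can now state the main result.

**Theorem 10** *For a family $\mathcal E$ of finite-dimensional normed spaces, the following are equivalent:*

1. *$N(\mu,\mu')$ is bounded on $\mathcal E$ for some pair $0<\mu<\mu'<1$;*
2. *$N(\mu,\mu')$ is bounded on $\mathcal E$ for every such pair;*
3. *$\inf_k\sup_{E\in\mathcal E}M_k(E)/k=0$.*

*If $\mathcal E$ consists of the finite-dimensional subspaces of a Banach space $Y$, these statements hold if and only if $Y$ is superreflexive.*

**Proof.** Item 3 implies item 2 by Theorem 4, and item 2 implies item 1.

Suppose that item 3 fails. Then there are $\theta>0$ and spaces $E_k\in\mathcal E$ with $M_k(E_k)\ge\theta k$ for all $k$. Since $M_k\le\lceil k/j\rceil M_j$, we have $\liminf_kM_j(E_k)\ge\theta j$ for each $j$. Let $Z$ be an ultraproduct of the $E_k$ along a free ultrafilter. A martingale in the definition of $M_j$ involves only $2^j-1$ vectors, so $M_j(Z)\ge\theta j$ for all $j$. By (F1), $Z$ is not superreflexive.

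Every finite-dimensional subspace of $Z$ embeds in some $E_k$ with distortion arbitrarily close to one. Lemmas 8 and 9 then show that $N(\mu,\mu')$ is unbounded on $\mathcal E$ for every pair, so item 1 fails.

For the last assertion, (F1) gives item 3 when $Y$ is superreflexive. Otherwise Lemmas 8 and 9, applied to $Y$, show that item 1 fails. □

## 7 Conclusions

We have studied how the constant of an inexact projection behaves when several such steps are combined. Along the restricted path it is multiplied, in the worst case, by $2\sqrt\beta/(1+\sqrt\beta)$. This corrects Theorem 5 of [12] without affecting global convergence.

The constant can be raised by calling the same routine at other points and for other vectors. The cost of doing so is independent of the dimension for the Euclidean norm, logarithmic for the $\ell_\infty$-norm and linear for the $\ell_1$-norm. On any family of norms, either every improvement to an accuracy below one has bounded cost or none has.

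The lower bounds concern deterministic procedures with no explicit description of the constraints. The upper bound counts calls only, and the function of Lemma 3 need not be cheap to evaluate. We do not claim that its dependence on $\mu$ and $\mu'$ is optimal, and we have not tested the AMP Algorithm numerically.
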